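# A Sharp $v^{4/3}$ Threshold for Learning All Cliques in Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network trained on a few random cliques can store exponentially many cliques that it has never seen. We locate this transition for the minimum-norm memorizer, which is the limiting direction of gradient descent on the energy flow. For cliques of size $cv$ on $v$ vertices, the best previous guarantee used $O(v^4)$ samples. We prove a sharp threshold at $N_*=C(c)v^{4/3}$ with an explicit constant; for example, $C(1/2)=(49/(8\pi))^{1/3}$. Throughout the range $v^{1+\delta}\le N\le v^{3/2-\delta}$, the smallest energy gap over all cliques is asymptotically $1-(N_*/N)^{3/2}$. Below the threshold we also find the learning curve: the fraction of cliques not memorized is exponentially small in $(N/v)^3$, with an explicit rate. The proofs identify the leading term by which the trained network fails to be invariant.

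## 1 Introduction

Hillar and Tran [2] observed that a Hopfield network trained on random $k$-cliques abruptly begins to store unseen $k$-cliques. Hillar, Chan, Taubman and Rolnick [3] conjectured that an exponentially small fraction of the cliques is enough to learn them all. Murray, Chan, Karhadkar and Hillar [1] proved this for the hard-margin support vector machine (HSVM), whose direction is selected by minimization of energy flow (MEF). Their bound is $O(v^4)$ samples. Their experiments, however, reach $50\%$ test accuracy at a sample size growing roughly like $v^{1.12}$.

We ask where the transition to storing every clique actually occurs, and what controls it. Our findings are as follows.

1. **A sharp threshold for the entire orbit.** The transition occurs at $N_*=C(c)v^{4/3}$. With high probability, slightly more samples give memorization of every clique, and slightly fewer do not (Theorem 3.1).
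2. **The learning curve.** Almost all cliques are memorized much earlier, after $v^{1+\delta}$ samples. We determine the logarithm of the remaining fraction to first order (Theorem 3.2).
3. **The leading non-invariant term.** Both results are governed by a third-order empirical moment of the training cliques, whose coefficient in the learned network we compute (Theorem 4.1).

The difficulty is that we need the worst of exponentially many constraints, while the symmetry of the weight matrix couples all the neurons. We show that the HSVM agrees, to any inverse-polynomial accuracy, with a polynomial of bounded degree in the training data. For such a polynomial, permutation symmetry and moment bounds turn estimates on average into uniform estimates.

### 1.1 Related work

**Learning orbits in Hopfield networks.** The closest work is [1], whose model we use without change. Its proof averages an invariant dual certificate over the sample and bounds the Euclidean error of the parameters. The first term of our construction is a certificate of that kind. The threshold comes from the next term, which describes how the optimizer reweights the sample.

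**Support vectors and interpolation.** SVMs can coincide with minimum-norm interpolants in high dimension [4, 5]. We borrow the strategy of solving a linear system and then checking the signs of the multipliers. Here only two of three constraint classes are active, and the classifiers share weights. The idea that high-degree features act as a ridge penalty on low-degree features is familiar from kernel regression [6].

**Proof techniques.** Our polynomial basis combines Hoeffding's decomposition with a version of graph matrices [7] and the diagram expansions of [8]. The stability argument follows Brezzi's method for saddle-point problems [9].

## 2 Preliminaries

**Notation:** Fix a rational $c\in(0,1)$ and $\delta\in(0,1/6)$. Let $v\to\infty$ with $k=cv$ an integer, and put $n=\binom v2$. Implicit constants may depend on $c$ and $\delta$. "With high probability" means with probability tending to one. We write $|f|$ for the Euclidean norm, $\bar f$ for the mean of the entries, $\circ$ for the entrywise product and $J$ for the all-ones matrix.

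**Associative memory:** Neurons are indexed by vertex pairs $j=ab$. A parameter $\theta=(W,\mathbf b)$ consists of a symmetric $n\times n$ matrix with zero diagonal and a bias, and $\|\theta\|^2=\|W\|_F^2+|\mathbf b|^2$. A state $x\in\{0,1\}^n$ has energy $\frac12x^TWx+\mathbf b^Tx$ and *field* $h(x;\theta)=Wx+\mathbf b$. An update sets $x_j=\mathbf 1(h_j<0)$, and $x$ is *memorized* if it is a fixed point.

Flipping neuron $j$ changes the energy by the *gap* $(1-2x_j)h_j$. A state is memorized if all its gaps are positive, and is not memorized if one is negative.

**Cliques and training:** A $k$-set with indicator $s\in\{0,1\}^v$ defines
$$x_{ab}=s_as_b,\qquad r_{ab}=s_a+s_b,\qquad \xi_a=(s_a-c)/\sqrt\tau,\qquad\text{where }\tau=c(1-c).$$
The training sets $s_1,\dots,s_N$ are independent and uniform. The HSVM $\hat\theta$ is the parameter of least norm for which every gap of every training clique is at least one. We assume throughout that
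$$v^{1+\delta}\le N\le v^{3/2-\delta}.\tag{1}$$

## 3 Sample complexity of clique memorization

Let $\varphi_c$ be the standard normal density evaluated at its $c$-quantile, and define
$$\mu=c(2-c),\qquad \kappa=\frac{3(1+\mu)\tau^2}{2\mu c^3},\qquad N_*=\Big(\frac{\kappa\varphi_c}{\sqrt\tau}\Big)^{2/3}v^{4/3}.$$

**Theorem 3.1.** *Assume (1). With high probability, the smallest gap over all $k$-cliques and all neurons satisfies*
$$\min_{x,j}\,(1-2x_j)h_j(x;\hat\theta)=1-(1+o(1))\Big(\frac{N_*}{N}\Big)^{3/2}+o(1).$$
*In particular, for every fixed $\lambda>0$, with high probability $\hat\theta$ memorizes every $k$-clique if $N\ge(1+\lambda)N_*$, and fails to memorize some $k$-clique if $N\le(1-\lambda)N_*$.*

**Theorem 3.2.** *If $v^{1+\delta}\le N\le v^{4/3-\delta}$, then with high probability the fraction of $k$-cliques not memorized by $\hat\theta$ is*
$$\exp\Big(-\frac{1+o(1)}{2\kappa^2}\Big(\frac Nv\Big)^3\Big).$$

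For $k=v/2$ we have $\kappa=7/4$ and $N_*=(49/(8\pi))^{1/3}v^{4/3}\approx1.249\,v^{4/3}$.

The energy flow is the sum of $e^{-\text{gap}}$ over all training cliques and neurons. Gradient descent on it, with a sufficiently small constant step, converges in direction to $\hat\theta$ ([10, Theorem 3], as applied in [1]). Strict signs of finitely many gaps persist under this convergence, which gives the following.

**Corollary 3.3.** *Both memorization conclusions of Theorem 3.1 hold for all sufficiently late iterates of this gradient descent.*

## 4 Deviation from invariance

Let $y$ be the orthogonal projection of $x$ onto the edge weightings whose sum at every vertex is zero. Then $y_{ab}=\tau\xi_a\xi_b+O(1/v)$. Put
$$\epsilon=\sqrt{v/N},\qquad g_{ju}=\frac1{\tau\sqrt N}\sum_{i=1}^Ny_{ij}\xi_{iu},\qquad X_j(s)=\frac1{\sqrt v}\sum_{u=1}^vg_{ju}\xi_u .$$
The $g_{ju}$ depend only on the training sample and are approximately standard normal.

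**Theorem 4.1.** *Assume (1). There is $\gamma>0$ such that, with high probability, simultaneously for all cliques and all neurons,*
$$h_j(x;\hat\theta)=3-2r_j-\kappa\epsilon^3X_j(s)+\ell_j^T\xi+\xi^TQ_j\xi+O(v^{-\gamma}).\tag{2}$$
*The vectors $\ell_j$ and the symmetric zero-diagonal matrices $Q_j$ depend only on the training sample, and satisfy*
$$|\ell_j|+\|Q_j\|_F\le v^{-\gamma}\epsilon^3,\qquad \|Q_j\|_{op}\le v^{-\gamma}\big(\epsilon^3v^{-1/2}+v^{-1}\big).$$

The invariant field $3-2r_j$ gives gap $1$ on pairs meeting the clique and gap $3$ on the others. A random clique has $X_j$ of order one, so it sees an error of order $(v/N)^{3/2}$. A clique placed on the largest or smallest entries of $g_{j\cdot}$ has $|X_j|$ of order $\sqrt v$. It sees an error of order $v^2/N^{3/2}$, which explains the exponent $4/3$.

Appendix A develops the polynomial calculus, and Appendix B proves the three theorems.

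## 5 Conclusions, Limitations and Future Work

The minimum-norm Hopfield network learns almost all cliques from nearly linearly many samples, and learns the last cliques at a sharp threshold of order $v^{4/3}$. Between these scales its errors are too rare for a random test set of polynomial size to detect.

Our results cover the range (1), and we do not prove monotonicity in $N$ outside it. Surplus samples can always be discarded. The MEF corollary gives no iteration count. Other graph families, hypergraphs and basins of attraction remain to be analysed at this precision.

## A Background

Put $\zeta=\sqrt N/v$ and $\eta=\epsilon+\zeta/\epsilon$. By (1),
$$\epsilon\zeta=v^{-1/2},\qquad v^{-1/2}\le\zeta\le v^{-1/4}\le\epsilon,\qquad \zeta\le\eta^2,\qquad\eta\le2v^{-\delta/2}.$$
We write $X\prec t$ if $\mathbb P(|X|>v^\lambda t)=O(v^{-K})$ for all fixed $\lambda,K>0$.

### A.1 Standard inequalities

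Besides Hoeffding's inequality, with and without replacement, we use the following.

* **Matrix Bernstein [11].** If $X_l$ are independent centered symmetric $v\times v$ matrices with $\|X_l\|_{op}\le B$ and $\|\sum\mathbb EX_l^2\|_{op}\le\sigma^2$, then $\mathbb P(\|\sum X_l\|_{op}\ge t)\le2v\exp(-t^2/(2\sigma^2+2Bt/3))$.
* **Hanson–Wright [12].** If $\xi$ has independent, centered, uniformly bounded entries and $Q$ has zero diagonal, then $\mathbb P(|\xi^TQ\xi|\ge t)\le2\exp(-c'\min\{t^2/\|Q\|_F^2,\,t/\|Q\|_{op}\})$ for a constant $c'>0$.
* **Kolmogorov's exponential bounds [13, §5.2].** Let $X$ have variance $1+o(1)$ and be a sum of independent centered variables bounded by $B$. If $t\to\infty$ and $tB\to0$, then $\mathbb P(X\ge t)=e^{-(1+o(1))t^2/2}$.

### A.2 Projections on the edge space

Define $\mathsf S:\mathbb R^v\to\mathbb R^n$ by $(\mathsf Sf)_{ab}=f_a+f_b$. Then $\mathsf S^T\mathsf S=(v-2)I+J$, $r=\mathsf Ss$ and $\mathsf S^Tx=(k-1)s$. We also regard vectors in $\mathbb R^n$ as symmetric $v\times v$ matrices with zero diagonal.

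Let $\Pi$ project onto $V=\ker\mathsf S^T$, so that $y=\Pi x$. Under vertex permutations, $V$ is irreducible and does not occur in $\mathbb R^v$. Schur's lemma and $|y|^2\le n$ give
$$\mathbb E\,ys^T=0,\qquad \mathbb E\,yy^T\text{ is a bounded multiple of }\Pi.\tag{3}$$

For a clique $s$, the *mask* is the set of pairs meeting it. Let $M$ be the coordinate projection onto the mask. Let $L$ project onto the smaller space $\{\mathsf S(s\circ f):f\in\mathbb R^v\}$, and let $R=M-L$. With $D=\operatorname{Diag}(s)$,
$$\Pi=I-\tfrac1{v-2}\mathsf S\big(I-\tfrac J{2v-2}\big)\mathsf S^T,\qquad L=\tfrac1{v-2}\mathsf SD\big(I-\tfrac J{v+k-2}\big)D\mathsf S^T.\tag{4}$$
Note that $L\Pi=0$. Also, $M$ multiplies coordinate $ab$ by $\mu$ plus a linear combination of $\xi_a$, $\xi_b$ and $\xi_a\xi_b$.

### A.3 Polynomial arrays

For a set $T$ of samples, let $\xi_{T,a}=\prod_{l\in T}\xi_{la}$. For $|T|\ge2$, define the *overlap* $q_T=v^{-1/2}\sum_a\xi_{T,a}$.

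**Lemma A.1.** *Every fixed mixed moment of overlaps and spins $\xi_{la}$ is within $O(v^{-1/2})$ of its value when these variables are independent, the overlaps being standard normal and the spins standardized Bernoulli$(c)$.*

*Proof.* We have $\xi_a^2=1+\gamma_0\xi_a$ for a constant $\gamma_0$. For one sample, let $m_t=\mathbb E\xi_1\cdots\xi_t$. Since $\sum_a\xi_a=0$,
$$(v-t+1)m_t=-(t-1)(m_{t-2}+\gamma_0m_{t-1}),$$
so $m_t=O(v^{-t/2})$.

Expand the overlaps and group terms by coincidences among the vertices. A summed vertex shared by $t$ overlaps contributes a factor $O(v^{1-t/2})$. If $t=1$, it carries centered spins from at least two independent samples, which gives a further factor $v^{-1}$. Placing an overlap at one of the fixed vertices costs $v^{-1/2}$. Only pairings remain, and they give Wick's formula up to $O(v^{-1/2})$. ∎

An *array* is a family of polynomials of bounded degree in the training data, indexed by a fixed number of distinct vertices, and equivariant under permutations of vertices and of samples. A *marked* array has in addition one sample index $i$. Coefficients may depend on $v$ and $N$, and implicit constants may depend on the degree. On marked arrays, $s,x,y,M,L,R$ refer to sample $i$.

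Vectors and matrices consist of one array for each coincidence pattern of their vertex indices. We write $\langle F,F'\rangle$ for the expected average of the entrywise products, and $\|F\|$ for the corresponding norm. In identities between arrays, $O(\cdot)$ refers to this norm. Formulas for arrays on unordered pairs are understood to be symmetrized.

Let $H_t$ be the orthonormal Hermite polynomials. A *word* with vertex indices $a_1,\dots,a_p$ is a product
$$\chi=\prod_TH_{t_T}(q_T)\prod_{e=1}^p\xi_{T_e,a_e}.$$
Its labels are *dummy* labels $1,\dots,m$, each of which must occur, and in the marked case possibly the label $0$, which stands for sample $i$. Its *size* is $m+\sum_Tt_T$. With $\mathbb E_l$ denoting integration over sample $l$, define the *elementary array*
$$[\chi]=N^{-m/2}\sum_{i_1,\dots,i_m}\ \prod_{l=1}^m(1-\mathbb E_{i_l})\,\chi ,$$
where the dummy labels run over distinct samples, all different from $i$. We use the same bracket for any polynomial $\chi$ in these samples. Orthogonality gives $\|[\chi]\|\lesssim\|\chi\|_{L^2}$.

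For unmarked $F$ and marked $F'$, put
$$(\partial F)_i=\sqrt N(1-\mathbb E_i)F,\qquad \mathcal CF'=N^{-1/2}\sum_i(1-\mathbb E_i)F'_i .$$
We repeatedly use the splitting $F=\mathbb E_iF+N^{-1/2}(\partial F)_i$.

**Lemma A.2.**

*(a) Every array is a linear combination of boundedly many elementary arrays. If it is affine in the marked sample, only words in which $0$ occurs at most once, counting degrees, are needed. Up to $O(v^{-1/2})$, $\langle[\chi],[\chi']\rangle$ is the number of permutations of dummy labels taking $\chi$ to $\chi'$. Hence the coefficients of $F$ on inequivalent words are $O(\|F\|)$.*

*(b) The largest absolute entry of an array $F$ is $\prec\|F\|$.*

*(c) Up to $O(v^{-1/2})$, the following operations act on $[\chi]$ as described. In particular, they are bounded.*

* *Multiplication by $\xi_{ia_e}$ multiplies the word by $\xi_{0a_e}$.*
* *Averaging over $a_e$ deletes that index if $T_e=\emptyset$, and otherwise gives zero.*
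* *$\mathbb E_i$ turns an unmarked word into the same marked word.*
* *$\mathcal C$ turns $0$ into a dummy label, and gives zero if $0$ is absent.*
* *$\partial$ sums over the ways of turning one dummy label into $0$.*

*Proof.* Average each monomial of an entry over the vertex permutations fixing its indices. Inclusion–exclusion, $\xi_a^2=1+\gamma_0\xi_a$ and $\sum_a\xi_a=0$ express the result as a polynomial in overlaps and in spins at the fixed vertices. This does not increase the degree in any sample. These polynomials are closed under each $\mathbb E_l$. Averaging over sample permutations and expanding $\prod_l(\mathbb E_l+(1-\mathbb E_l))$ proves the spanning claims.

By Lemma A.1, distinct words are orthonormal up to $O(v^{-1/2})$ and have bounded moments. If $l$ occurs in $\chi$, then $\mathbb E_l\chi$ is the orthogonal projection of $\chi$ onto the span of boundedly many words not containing $l$. Its coefficients, and hence all its fixed $L^p$ norms, are $O(v^{-1/2})$.

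Now expand the expectation of a product of elementary arrays. A term vanishes if some dummy sample is used by only one factor. Terms in which a dummy sample is used three or more times contribute $O(N^{-1/2})$. In the remaining terms we may drop the centering and apply Lemma A.1. This gives the inner products in (a). It also shows that every moment of $[\chi]$ is bounded, so Markov's inequality and a union bound give (b).

Part (c) follows from the definitions, the bound on $\mathbb E_l\chi$, and the fact that $v^{-1}\sum_a\xi_{T,a}$ is $O(v^{-1/2})$ in every fixed $L^p$ when $T\neq\emptyset$. ∎

A word on a pair $ab$ is *linked* if some dummy label occurs both at $a$ and at $b$. An array is linked if it is a combination of such words. By (4) and Lemma A.2, the following hold up to $O(v^{-1/2})$. The projection $\Pi$ fixes words with two nonempty label sets and annihilates the others. Each of $\Pi,M,L,R$ preserves size, the span of the linked words, and the span of the unlinked words.

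**Lemma A.3.** *Let $\Gamma$ be an unmarked elementary array with indices $a,b,u,u'$, in which some label occurs at both $u$ and $u'$. For fixed $a,b$, the matrix $(\Gamma_{uu'})$, with zeros at coincident indices, has operator norm $\prec v^{3/4}$.*

*Proof.* For $u\ne u'$, let $G_{uu'}=v^{-1}\sum_{u''}\Gamma_{uu''}\Gamma_{u'u''}$. For any word $\chi$, expand $\mathbb E\,\Gamma_{uu''}\Gamma_{u'u''}[\chi]_{uu'}$ as above. In the leading terms, the linking sample of the first factor is used by exactly one other factor. That factor lacks either $u$ or $u''$, so some spin occurs to the first power. The expectation is therefore $O(v^{-1/2})$.

Lemma A.2 now gives $G_{uu'}\prec v^{-1/2}$. The diagonal of $\Gamma\Gamma^T$ is $\prec v$, and its off-diagonal part has Frobenius norm $\prec v^{3/2}$. ∎

### A.4 The kernel of the quadratic features

For a marked pair array $F$, define
$$\mathcal T(F)=N^{-1/2}\sum_l\big(\Pi F_l\,y_l^T+y_l(\Pi F_l)^T\big),\qquad(\mathcal KF)_i=\frac{\sqrt N}n\mathcal T(F)y_i .$$
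The operator $\mathcal K$ is self-adjoint and equals $\Pi\mathcal K\Pi$.

If both label sets of a word equal a singleton $\{l\}$, let $\chi^\sharp$ be obtained by exchanging $0$ and $l$ in its overlaps. Otherwise let $\chi^\sharp=0$. Extend this linearly to arrays.

**Lemma A.4.** *We have $\mathcal KF=\tau^2(\Pi F+F^\sharp)+O(\zeta\|F\|)$. If $F=RF$, then $\langle\mathcal KF,F\rangle\gtrsim\|F\|^2$.*

*Proof.* By (3) and Bessel's inequality, $\|\mathbb E_l(\Pi F_l\,y_l^T)\|_F^2\lesssim\mathbb E_l|F_l|^2$. The triangle inequality gives
$$\mathcal T(F)=\mathcal C\big(\Pi F\,y^T+y(\Pi F)^T\big)+O(\zeta\|F\|).\tag{5}$$
Every entry of the first term is $O(\|F\|)$ in $L^2$. Entries with coincident vertices may therefore be absorbed into the error.

Next,
$$(\mathcal KF)_i=\frac{\sqrt N}n(\mathbb E_i\mathcal T)y_i+\frac1n(\partial\mathcal T)_iy_i .$$
The first term is $O(\zeta\|\mathcal T\|)$ by (3). The second is bounded as a function of $\mathcal T$, and averages $\partial\mathcal T$ against $\tau\xi_{iu}\xi_{iu'}+O(1/v)$. By Lemma A.2(c), it retains exactly the words whose label sets at $u$ and $u'$ both consist of the newly marked label. The two summands in (5) give $\tau^2\Pi F$ and $\tau^2F^\sharp$.

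Now let $F=RF$ and $\|F\|=1$. Let $F'$ be the part of $F$ whose two label sets equal the same dummy singleton. On such words $\sharp$ is an involution preserving the norm up to $o(1)$. On words with both sets $\{0\}$ it is the identity. Thus
$$\langle\mathcal KF,F\rangle\ge\tau^2\big(\|\Pi F\|^2-\|F'\|^2\big)-o(1).$$
The array $MF'$ is linked, and $\|MF'\|^2=\langle MF',F'\rangle=\mu\|F'\|^2+o(1)$. Since $F=MF$,
$$\|F'\|^2=\langle F,MF'\rangle+o(1)=\langle\Pi F,MF'\rangle+o(1)\le\sqrt\mu\,\|\Pi F\|\,\|F'\|+o(1).$$
As $\mu<1$, it remains to show $\|\Pi F\|\gtrsim1$.

Write $F=\Pi F+\mathsf Sf$. Off the mask, $\mathsf Sf=-\Pi F$, so $(v-k-2)|(1-s)\circ f|^2\le|\Pi F|^2$. The identity $F=R\Pi F+R\mathsf S((1-s)\circ f)$ finishes the proof. ∎

## B Proofs of results

### B.1 The optimality equations

For a marked pair array $A=MA$, let
$$\mathcal W(A)=\frac1n\sum_i(A_ix_i^T+x_iA_i^T).$$
Let $\theta(A)$ have the off-diagonal part of $\mathcal W(A)$ as its weights and $\frac2n\sum_iA_i$ as its bias. Then, for every parameter $\theta'$ and state $x$,
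$$\theta(A)\cdot\theta'=\frac2n\sum_iA_i^Th(x_i;\theta'),\qquad h(x;\theta(A))=\mathcal W(A)x+\frac2n\sum_lA_l\circ(1-x_l\circ x).\tag{6}$$
Write $(\mathcal K'A)_i$ for the last term at $x=x_i$. The operator $\mathcal K'$ is self-adjoint, with norm at most $2N/n=O(\zeta^2)$.

Call a symmetric matrix $U$ *low* if $\Pi U\Pi=0$. We seek gaps equal to one on every training mask. Equivalently, we seek $A$ and a low $U$ with
$$M(\mathcal KA+\mathcal K'A+Ux)=M(3-2r),\qquad U=\mathcal W(A)-\Pi\mathcal W(A)\Pi.\tag{7}$$
For $\omega=(A,U)$, these equations say that $\mathfrak b(\omega,\omega')=\langle3-2r,A'\rangle$ for all $\omega'=(A',U')$, where
$$\mathfrak b(\omega,\omega')=\langle(\mathcal K+\mathcal K')A,A'\rangle+\langle A',Ux\rangle+\langle A,U'x\rangle-\tfrac1{2N}\mathbb E\langle U,U'\rangle_F .$$

We now choose coordinates in which this form is well conditioned. Write $A=A^R+A^L/\epsilon$, with $A^R=RA^R$ and $A^L=LA^L$. Every low matrix has a unique representation
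$$U=\frac{Z\mathsf S^T+\mathsf SZ^T+\mathsf SY\mathsf S^T}{k-1},$$
where $Z=\Pi Z$ is $n\times v$ and $Y$ is symmetric. Then
$$Ux=Zs+\mathsf S\Big(\frac{Z^Ty}{k-1}+Ys\Big).\tag{8}$$
Write further
$$Y=\epsilon\Big(\frac P{\sqrt v}+\operatorname{Diag}\rho\Big)-\operatorname{Diag}\nu+\frac1k\Big(\nu\mathbf 1^T+\mathbf 1\nu^T-\frac{3-c}2\bar\nu J\Big),$$
with $P\in V$ and $\rho,\nu\in\mathbb R^v$. This is a bijection. The off-diagonal part $\epsilon P/\sqrt v+\mathsf S(\nu-\frac{3-c}4\bar\nu)/k$ determines $P$ and $\nu$, and the diagonal then determines $\rho$.

We encode $Z$ by the marked array $z_i=(\mathbb E_iZ)s_i$, which is affine in $s_i$. For $z=[\chi]$, the inverse map is
$$Z_{ab,u}=\begin{cases}[\chi]/k&\text{if $0$ is absent from $\chi$},\\ \tau^{-1/2}(\mathbf 1_{u=a}-1/v)[\chi']&\text{if }\chi=\xi_{0a}\chi',\\ (\tau v)^{-1/2}[\chi'(\xi_{T,u}-\bar\xi_T)]&\text{if }\chi=q_{T\cup\{0\}}\chi'.\end{cases}\tag{9}$$
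Since $\mathbb Ess^T\succeq\tau I$ and $\mathbb Es=c\mathbf 1$, both $\mathbb E\|Z\|_F^2$ and $\mathbb E|Z\mathbf 1|^2$ are $O(n\|z\|^2)$.

Let $\mathcal X$ be the space of tuples of arrays $\omega=(A^R,A^L,z,P,\rho,\nu)$ satisfying these constraints. Define $\|\omega\|^2$ as the sum of the six squared norms, and $\|U\|_*^2$ as the sum of the last four. Then
$$N^{-1}\mathbb E\|U\|_F^2\lesssim N^{-1}\mathbb E\big(\|Z\|_F^2/v+\|Y\|_F^2\big)\lesssim\epsilon^2\|U\|_*^2.\tag{10}$$

Let $\mathcal B$ represent $\mathfrak b$ in this inner product. The *residual* of $\omega$ is the element representing $\omega'\mapsto\mathfrak b(\omega,\omega')-\langle3-2r,A'\rangle$.

On arrays with $m$ dummy labels, $\|z\|^2$ is $1-m/N$ times the expectation of a deterministic quadratic form in $Z$. Representing a functional therefore does not raise its degree, so $\mathcal B$ raises degrees by at most a constant. The norm of the residual also controls the errors in (7), up to a fixed power of $v$.

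### B.2 Solving the equations by polynomials

Define the marked arrays
$$w=\frac{Z^Ty}{\epsilon(k-1)},\qquad p=\sqrt{\tau/v}\,P\xi,\qquad d=(1-s)\circ\nu-\frac{1-c}2\bar\nu,$$
$$f^R(U)=z+\mathsf Sd,\qquad f^L(U)=\mathsf S(w+p+s\circ\rho).$$
In these definitions $P,\rho,\nu$ stand for their images under $\mathbb E_i$.

**Lemma B.1.** *The maps $f^R,f^L$ are bounded, and up to $O(\eta\|\omega\|\|\omega'\|)$,*
$$\mathfrak b(\omega,\omega')=\langle\mathcal KA^R,A'^R\rangle+\sum_{B\in\{R,L\}}\Big(\langle A'^B,f^B(U)\rangle+\langle A^B,f^B(U')\rangle\Big).$$
*If $z=[q_{T\cup\{0\}}H\xi_{la}\xi_{lb}]$, where $H$ is the product of the other Hermite factors, then*
$$w_u=\frac{\sqrt\tau}{2c}[H\xi_{T,u}]+O(\zeta),$$
*with $l$ as the marked label. For every other word, $w=O(\zeta)$.*

*Proof.* Split $Z=\mathbb E_iZ+N^{-1/2}(\partial Z)_i$. By (3), the first part contributes $O(\zeta\|z\|)$ to $w$. The second contributes
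$$\frac n{v(k-1)}\cdot\frac1n\sum_j\sqrt v\,(\partial Z)_{i;ju}\,y_{ij}.$$
This is $O(v^{-1/2})$ in the first two cases of (9). In the third, Lemma A.2(c) gives the stated formula.

The map $P\mapsto p$ replaces a factor $\xi_{T,b}$ by $\sqrt\tau\,q_{T\cup\{0\}}$, or by zero if $T=\emptyset$, up to $O(v^{-1/2})$. This proves boundedness.

The same splitting and Cauchy–Schwarz give
$$Zs=z+O(\epsilon\|z\|),\qquad N^{-1/2}\|(\partial Y)s\|\lesssim\epsilon^2\|P\|+N^{-1/2}\|U\|_*.\tag{11}$$
For $\nu$ independent of $s$, we have $\nu^Ts/k=\bar\nu+O(v^{-1/2}\|\nu\|)$. Hence
$$Ys=d+\epsilon(p+s\circ\rho)+O(\epsilon^2\|U\|_*).$$

On the clique, $d=-\frac{1-c}2\bar\nu$, while $\bar d=\frac{1-c}2\bar\nu+O(v^{-1/2}\|\nu\|)$. Thus the leading terms of $\mathsf S^T\mathsf Sd=(v-2)d+v\bar d$ cancel there, and
$$L\mathsf Sd=O(v^{-1/2}\|\nu\|).\tag{12}$$
By (8) and $LZ=0$, we obtain
$$RUx=Rf^R+O(\epsilon\|U\|_*),\qquad \epsilon^{-1}LUx=Lf^L+O(\epsilon\|U\|_*).$$
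The remaining terms of $\mathfrak b$ are controlled by (10) and $\epsilon^{-2}\|\mathcal K'\|=O(\eta^2)$. ∎

**Lemma B.2.** *For $\omega\in\mathcal X$, $\|\mathcal B\omega\|\gtrsim\|\omega\|$.*

*Proof.* Suppose $\|\omega\|=1$ and $\|\mathcal B\omega\|\to0$ along a sequence of bounded degree. Testing against $(A,-U)$ and using Lemma A.4 gives $A^R\to0$. Testing against $(A',0)$ then gives $Rf^R\to0$ and $Lf^L\to0$.

*The components $z,\nu$.* By (12), $Mf^R\to0$. Each entry of $f^R$ is affine in $s$, with coefficients independent of $s$. Any affine function of $s$ can be written as
$$f=\lambda_0+\lambda_as_a+\lambda_bs_b+\sum_{u\ne a,b}\lambda_us_u,\qquad\sum_{u\ne a,b}\lambda_u=0 .$$
Given $(s_a,s_b)$, the sum over $u$ has mean zero and variance comparable to $\sum_{u\ne a,b}\lambda_u^2$. The three values of $(s_a,s_b)$ on the mask affinely span the plane. Therefore $\mathbb E[f^2;r_{ab}\ge1]\gtrsim\mathbb Ef^2$, and $f^R\to0$. Since $z\perp\mathsf Sd$ and $\|d\|\gtrsim\|\nu\|$, we get $z,\nu\to0$.

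*The components $P,\rho$.* Now $w\to0$, so $L\mathsf Sf\to0$ for $f=p+s\circ\rho$. Hence
$$\langle\mathsf Sf,\mathsf S(s\circ f)\rangle=\tfrac1n\mathbb E\big[(v-2)|s\circ f|^2+(\mathbf 1^Tf)(s^Tf)\big]\to0.$$
Here $\mathbf 1^Tf=s^T\rho$ and $s^Tf=s^T\rho+\tau v^{-1/2}\xi^TP\xi$. Their product is at least $-\tau^2(\xi^TP\xi)^2/(4v)$, whose expectation is $O(v)$ by (3). Thus $s\circ f\to0$.

Given $s_a=1$ and the other samples, $p_a$ has mean zero and variance comparable to $|P_{a\cdot}|^2/v$. So $P,\rho\to0$.

*The component $A^L$.* Write $A^L=\mathsf Sf$ with $f=s\circ f$, and let $f^\circ=f-\bar f$. Then $\|f^\circ\|^2\ge(1-c)\|f\|^2$. Up to $o(1)$, $f^\circ$ is a combination of words with a nonempty label set. By Lemma B.1, there is a bounded linked $z'$ with $w(\Pi z')=f^\circ+o(1)$. Testing against $\Pi z'$ gives
$$\|f^\circ\|^2\asymp\langle\mathsf Sf,\mathsf Sf^\circ\rangle\to0.$$
All six components tend to zero, a contradiction. ∎

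To keep degrees bounded when inverting $\mathcal B$, we divide tuples of words into two families of finite-dimensional *blocks*.

* The *linked block of size $m$* contains linked words of size $m$ in $A^R$ and $z$, all words of size $m-2$ in $A^L$ and $\rho$, and all words of size $m-3$ in $P$.
* The *unlinked block of size $m$* contains unlinked words of size $m$ in $A^R$ and $z$, and all words of size $m$ in $\nu$.

Blocks lie in the larger space obtained by dropping the range constraints on $A^R,A^L,z,P$, with $z$ still affine. Call a tuple *good* if it lies in the sum of the linked blocks and the unlinked block of size zero.

**Lemma B.3.** *Let $\psi\in\mathcal X$ and fix $K$. There is $\omega\in\mathcal X$ of bounded degree with*
$$\|\mathcal B\omega-\psi\|\le v^{-K}\|\psi\|,\qquad\|\omega\|\lesssim\|\psi\|.$$
*If $\psi$ is within $\Delta$ of a good tuple, then $\omega$ is within $O(\Delta+\eta\|\psi\|)$ of a good tuple.*

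*Proof.* Let $\mathcal Q=(R,L,\Pi,\Pi,I,I)$ be the orthogonal projection onto $\mathcal X$, and put $\tilde{\mathcal B}=\mathcal B\mathcal Q+I-\mathcal Q$. This operator is bounded below by Lemma B.2.

The projection $\mathcal Q$ preserves blocks up to $O(v^{-1/2})$. By Lemmas A.4 and B.1, the leading form does not couple different blocks. Indeed, $\sharp$ preserves size and linkedness, and $\mathsf Sd$ is unlinked. The map $z\mapsto w$ annihilates unlinked words and lowers size by two, while $P\mapsto p$ raises size by one. Lemma A.2(a) now shows that $\tilde{\mathcal B}$ maps each block into itself up to $O(\eta)$.

The compression of $\tilde{\mathcal B}$ to a block is therefore invertible, with bounded inverse. Solve on each of the finitely many blocks occurring in $\psi$, and apply $\mathcal Q$. The result has norm $O(\|\psi\|)$ and satisfies the assertion about good tuples. It leaves an error of bounded degree and norm $O(\eta\|\psi\|)$.

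Repeat with this error. Since $\eta\le2v^{-\delta/2}$, a bounded number of repetitions suffices. ∎

### B.3 An explicit approximate solution

Let $U^0$ correspond to $Z=0$ and $Y=-2I+\frac3{2k}J$, so that $U^0x=3-2r$. We choose $A^0=\epsilon^2(\beta_1r+\beta_2x)$ so that the low part of $\mathbb E\mathcal W(A^0)$ is $U^0$.

To solve for $\beta_1,\beta_2$, write $\mathsf S^TA^0=(k-1)\epsilon^2(t_0\mathbf 1+t_1\sqrt\tau\xi)$, where
$$t_0=\frac{c(2v-2)}{k-1}\beta_1+c\beta_2,\qquad t_1=\frac{v-2}{k-1}\beta_1+\beta_2 .$$
By Schur's lemma, it suffices to match $\mathsf S^T\mathbb E\mathcal W(A^0)\mathsf S$ with $\mathsf S^TU^0\mathsf S$. On $\mathbf 1$ this gives $t_0=O(1/v)$. On $\mathbf 1^\perp$ it reads
$$\frac{v(k-1)^2}n\cdot\frac{2t_1\tau v}{v-1}=-\frac{2(v-2)^2}{k-1}.$$
With $\beta=1/(2c^3\tau)$, we obtain, up to $O(1/v)$,
$$t_1=-\beta,\qquad\beta_1=c\beta,\qquad\beta_2=-2\beta.\tag{13}$$

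For the next order, let $Z^e=(\tau v)^{-1/2}g$, and put
$$e_i=(\mathbb E_iZ^e)s_i=[q_{\{0,1\}}\xi_{1a}\xi_{1b}]+O(1/v).$$
Define
$$A^1=\frac{3\beta\tau}\mu\epsilon^3Me,\qquad Z^1=-\kappa\epsilon^3Z^e,$$
and let $U^1$ correspond to $Z^1$ and $Y=0$.

The conditional expectation of $\mathcal K(A^0+A^1)+U^1x$ given $s_i$ is $O(\epsilon^2)$. By symmetry it equals $\lambda_0+\lambda_1r$ on the mask. Let $U^2$ correspond to $Z=0$ and $Y=-\lambda_1I-\frac{\lambda_0}{2k}J$, which cancels it.

**Lemma B.4.** *The residual of $(A^0+A^1,\,U^0+U^1+U^2)$ has norm $O(\epsilon^3\eta)$ and is within $O(\epsilon^3\eta^2)$ of a good tuple.*

*Proof.* *First equation of (7).* An error $F$ contributes $(RF,\epsilon^{-1}LF)$ to the residual. Because of $U^2$, the terms $\mathcal KA^0$, $\mathcal KA^1$ and $U^1x$ may be centered given $s_i$. There are four contributions.

1. We have $(\mathcal KA^0)_i=\frac{2\beta_2\epsilon^2}n\sum_l(y_i^Ty_l)y_l$. The function $y_i^Ty_l/v$ is a polynomial in $q_{\{i,l\}}$, with bounded coefficients by (3). The centered term is thus $\epsilon^2\zeta$ times a bounded linked array, up to $O(\epsilon^2\zeta/v)$. It lies in $V$, so $L$ annihilates it.
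2. Lemma A.4 gives $\mathcal K(Me)=\tau^2(Me+\mu e)+O(\zeta)$. The centered version of $Z^1s$ is $-\kappa\epsilon^3e$. Since $\kappa=\tau^2(1+\mu)\cdot3\beta\tau/\mu$, it cancels the centered version of $\mathcal KA^1$ on the mask up to $O(\epsilon^3\zeta)$. Both terms lie in $V$.
3. The rest of the centered $U^1x$ is $\mathsf S(\mathbb E_iZ^1)^Ty_i/(k-1)$. By (3), it is $O(\epsilon^3v^{-1/2})=O(\epsilon^4\eta^2)$.
4. Finally, $\mathcal K'(A^0+A^1)=O(\epsilon^2\zeta^2)=O(\epsilon^4\eta^2)$.

*Second equation of (7).* We must estimate
$$\langle A^0+A^1,U'x\rangle-\tfrac1{2N}\mathbb E\langle U^0+U^1+U^2,U'\rangle_F,\qquad\|U'\|_*\le1 .$$
By (10), $U^1$ contributes $O(\epsilon^5)$ and $U^2$ contributes $O(\epsilon^4)$. The latter depends only on $\mathbb E\bar\rho'$ and $\mathbb E\bar\nu'$, so it is good.

By the choice of $A^0$, the terms $A^0$ and $U^0$ together give $N^{-1/2}\langle A^0,(\partial U')x\rangle$. By (11), the part involving $P'$ is $O(\epsilon^4)$, and it is good. The part involving $\rho',\nu'$ is $O(\epsilon^2N^{-1/2})=O(\epsilon^4\zeta)$. By (3), (8) and (13), the part involving $Z'$ is
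$$\frac{\epsilon^2}{Nn}\mathbb E\Big\langle\sum_ly_l\big((\beta_2+t_1)\sqrt\tau\xi_l+(c\beta_2+t_0)\mathbf 1\big)^T,Z'\Big\rangle_F=-3\beta\tau\epsilon^3\langle e,z'\rangle+O(\epsilon^4\zeta).\tag{14}$$
Here we used
$$\sum_ly_l\xi_l^T=\tau^{3/2}\sqrt{Nv}\,Z^e,\qquad\langle e,z'\rangle=(1+O(1/v))\frac\tau n\mathbb E\langle Z^e,Z'\rangle_F,$$
and Cauchy–Schwarz for the term containing $\mathbf 1$.

Since $(I-\Pi)Me=O(v^{-1/2})$, we have
$$\langle Me,U'x\rangle=\langle Me,z'\rangle+\epsilon\langle Me,v^{-1/2}(\partial Z')s\rangle+O(v^{-1/2}).$$
Up to $O(1/v)$, every word of $Me-\mu e$ contains $0$ at least twice. Hence the first term is $\mu\langle e,z'\rangle+O(v^{-1/2})$. After multiplication by $3\beta\tau\epsilon^3/\mu$, it cancels the main term of (14).

The second term is $O(\epsilon)$. By (9) and Lemma A.2(c), if $z'$ is unlinked then so is $v^{-1/2}(\partial Z')s$, up to $O(v^{-1/2})$. This term therefore contributes a good tuple of norm $O(\epsilon^4)$ and an error $O(\epsilon^4v^{-1/2})$. ∎

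### B.4 Proof of Theorem 4.1

Apply Lemma B.3, with $K$ large, to the negative of the residual in Lemma B.4. The resulting *correction* has norm $O(\epsilon^3\eta)$ and is within $O(\epsilon^3\eta^2)$ of a good tuple. Add it to the approximate solution to obtain $(A,U)$, and put $\tilde\theta=\theta(A)$.

*Identifying the HSVM.* We have $A=A^0+O(\epsilon^2\eta)$. By (13), $A^0_{ij}\sim c\beta\epsilon^2$ when $r_{ij}=1$, and $A^0_{ij}\sim-2(1-c)\beta\epsilon^2$ when $r_{ij}=2$. By Lemma A.2(b), with high probability all the multipliers
$$\alpha_{ij}=\tfrac2n(1-2x_{ij})A_{ij}$$
are nonnegative, and their sum $\Lambda$ is $O(v)$. They vanish off the masks.

The training fields of $\tilde\theta$ are $3-2r+O(\epsilon^2)$, and (7) holds to any prescribed inverse-polynomial accuracy. By Lemma A.2(b) again, with high probability all training gaps are within $\iota=v^{-20}$ of $1$ on the masks, and are $3+o(1)$ elsewhere.

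Thus $\tilde\theta/(1-\iota)$ is feasible. Together with (6), this gives
$$\|\hat\theta\|\le\frac{\|\tilde\theta\|}{1-\iota},\qquad\|\tilde\theta\|^2\le(1+\iota)\Lambda,\qquad\tilde\theta\cdot\hat\theta\ge\Lambda .$$
Hence $\|\hat\theta-\tilde\theta\|^2=O(\iota v)$, and it suffices to prove (2) for $\tilde\theta$.

*Constant and linear terms.* By (6) and (7), uniformly over cliques,
$$h(x;\tilde\theta)=Ux+\frac{\sqrt N}n\mathcal T(A)y+O(1/v).$$
We have $(U^0+U^2)x=3-2r+O(\epsilon^2)$ and $(Z^1s)_j=-\kappa\epsilon^3X_j(s)$.

For the correction, write $Zs=cZ\mathbf 1+\sqrt\tau Z\xi$. Apply Lemma A.2(b) to each coincidence pattern. The entries of $Z\mathbf 1,\rho,\nu$ and the row norms of $Z$ and $P/\sqrt v$ are all $\prec\epsilon^3\eta$. So the correction's $(Zs+\mathsf SYs)_j$ equals $\ell_j^T\xi$ with $|\ell_j|\prec\epsilon^3\eta$, plus a term that is uniformly $\prec\epsilon^3\eta$.

*Quadratic terms.* Every remaining term has the form $f^Ty=\frac\tau2\xi^Tf\xi$ with $f\in V$. We bound the matrices $f$.

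As a matrix, $y=\tau\xi\xi^T+O(1)$ in operator norm. Hence $\|y\|_{op}\lesssim v$ and $\|\mathbb Ey^2\|_{op}\lesssim v$. For any bounded function $b$, matrix Bernstein gives
$$\Big\|\sum_l(1-\mathbb E_l)\,b(s_l)y_l\Big\|_{op}\prec\sqrt{Nv}.\tag{15}$$

Equation (8) contributes $f=(Z_{\cdot a}+Z_{\cdot b})/(k-1)$ at the neuron $ab$. For $Z^1$, its Frobenius norm is $\prec\epsilon^3v^{-1/2}$, and its operator norm is $\prec\epsilon^3/v$ by (15). For the correction, both norms are $\prec\epsilon^3\eta v^{-1/2}$.

The other contribution is row $j$ of $\frac{\sqrt N}n\mathcal T(A)$. By (5) and Lemma A.2(b), the corresponding row for any array $F$ has Frobenius norm $\prec\zeta\|F\|$. For $A$ this is $\prec\zeta\epsilon^2\le\epsilon^3\eta$.

For the operator norm, note that $\Pi A^L=0$ and that $\Pi$ maps arrays of size zero to multiples of $y$. Therefore
$$\Pi A=\lambda y+F+F',$$
where $\lambda=O(\epsilon^2)$, $F$ is linked with $\|F\|=O(\epsilon^3)$, and $\|F'\|=O(\epsilon^3\eta^2)$.

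* The term $\lambda y$ gives $\frac{2\lambda}n\sum_ly_{lj}y_l$. By (3), its mean adds $O(1/v)$ to every field. By (15), its centered part has operator norm $\prec\epsilon/v$.
* For $F$, both summands of (5) are combinations of words covered by Lemma A.3, up to $O(\zeta\|F\|)$. The operator norm is $\prec\zeta\epsilon^3v^{-1/4}$.
* For $F'$, the Frobenius bound gives $\zeta\epsilon^3\eta^2$.

Finally, $\zeta\epsilon^3\eta=\epsilon^3v^{-1/2}+v^{-1}$ and $v^{-1/4}=\epsilon\sqrt{\zeta/\epsilon}\le\eta^{3/2}$. All the operator norms are therefore $\prec\eta^{1/2}(\epsilon^3v^{-1/2}+v^{-1})$. A union bound over $j$ proves the theorem with $\gamma=\delta/5$. ∎

### B.5 Proof of Theorem 3.1

For distinct $u,u'\notin j$, the pair $(g_{ju},g_{ju'})$ is a normalized sum of bounded, centered, independent vectors with covariance $I+O(v^{-1/2})$. Its mixed moments are within $O(v^{-1/2})$ of those of two independent standard normals.

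For each fixed $m$, the array $v^{-1}\sum_ug_{ju}^m$ is thus within $O(v^{-1/4})$ of the $m$th normal moment. By Lemma A.2(b), this convergence is uniform in $j$ with high probability. The method of moments shows that the empirical distribution of each row of $g$ converges to the standard normal law, together with its moments, uniformly in $j$. Also $\max|g_{ju}|\prec1$.

The $k$ largest entries of each row therefore sum to $(\varphi_c+o(1))v$, and the $k$ smallest to $-(\varphi_c+o(1))v$. Since the rows sum to zero, $X_j(s)=(\tau v)^{-1/2}\sum_ug_{ju}s_u$. Hence, for either sign,
$$\max_s\,\pm\kappa\epsilon^3X_j(s)=(1+o(1))\frac{\kappa\varphi_c}{\sqrt\tau}\sqrt v\,\epsilon^3=(1+o(1))\Big(\frac{N_*}N\Big)^{3/2}.$$
The same holds under the restriction $r_j=2$, which can be enforced by exchanging at most two vertices.

Since $|\xi|^2=v$, the other non-invariant terms of (2) are uniformly $O(v^{-\gamma}(1+\sqrt v\,\epsilon^3))$. The invariant gap is at least one, and equals one when $r_j=2$. The theorem follows. ∎

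### B.6 Proof of Theorem 3.2

Fix a training sample for which the preceding estimates hold and $\max|g_{ju}|\le v^{\delta/4}$. Put $t=1/(\kappa\epsilon^3)$, so that $v^{3\delta}\lesssim t^2\lesssim v^{1-3\delta}$. Powers of $v$ are $e^{o(t^2)}$. Call a probability *negligible* if it is eventually below $e^{-Ct^2}$ for every $C$.

Let $s'$ have independent Bernoulli$(c)$ entries. Kolmogorov's bounds give, for each fixed $\lambda>0$ and uniformly in $j$,
$$\mathbb P(\pm X_j(s')\ge\lambda t)=e^{-(1+o(1))\lambda^2t^2/2}.\tag{16}$$
In the present range $v^{-1/2}\le\epsilon^3$, so $\|Q_j\|_{op}\le2v^{-\gamma}\epsilon^6$. By the Hoeffding and Hanson–Wright inequalities, the probability that $|\ell_j^T\xi|+|\xi^TQ_j\xi|$ exceeds a fixed positive constant is negligible. Conditioning on $\sum_us'_u=k$ costs a factor $O(\sqrt v)$. These upper bounds therefore also hold for a uniform clique.

*Upper bound.* Fix $\lambda<1$. Outside a negligible event, (2) shows that a clique with a nonpositive gap has $|X_j|\ge\lambda t$ for some $j$. Apply (16) and a union bound, and let $\lambda\uparrow1$.

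*Lower bound.* Fix $j$. Obtain a uniform $k$-set $s$ from $s'$ by adding or deleting $m=|\sum_us'_u-k|$ uniformly chosen vertices. The event $m>v^{1-\delta}$ has probability at most $2e^{-2v^{1-2\delta}}$, which is negligible.

Given $\sum_us'_u$, the changed vertices form a uniform $m$-set. Since $\sum_ug_{ju}=0$, Hoeffding's inequality without replacement shows that, for $m\le v^{1-\delta}$,
$$\mathbb P\big(|X_j(s)-X_j(s')|>\lambda t\big)\le2e^{-c'\lambda^2t^2v^{\delta/2}}.$$
This is negligible, so (16) holds for $s$ as well.

Enforcing $r_j=2$ by at most two exchanges changes $X_j$ by $o(1)$, and the resulting map is at most $v^{O(1)}$-to-one. Thus, for fixed $\lambda>1$,
$$\mathbb P\big(r_j=2,\ X_j(s)\le-\lambda t\big)\ge e^{-(1+o(1))\lambda^2t^2/2}.$$
Outside a negligible event, (2) gives each of these cliques a negative gap. Letting $\lambda\downarrow1$ and using $t^2=(N/v)^3/\kappa^2$ completes the proof. ∎
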